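# Distributional learning of parallel multiple context-free grammars with unbounded copying, mixed descriptions and conjunction

Claude

*Autonomous unpublished manuscript*

**Abstract** Clark and Yoshinaka (2014) showed that parallel multiple context-free grammars (PMCFGs) with the finite context property can be identified from positive data and membership queries. Their learner needs a bound on copying, and this bound enters the exponent of its running time. We remove the bound and enlarge the target class in two directions. Our first learner outputs PMCFGs, and allows each nonterminal of the target to be described either by contexts or by a kernel of tuples. It identifies languages that lie outside the earlier classes for all values of their parameters. Our second learner allows conjunctive rules and Boolean combinations of contexts. For both, a sample of size polynomial in $\ell$ and in the description of the target supplies correct rules for all sentences of length at most $\ell$. No exponent depends on the amount of copying.

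**Keywords** Grammatical inference · Copying · Conjunction · Word equations

## 1 Introduction and motivation

Reduplication, case-stacking and verb phrase copying suggest that a grammar for a natural language must be able to use one constituent several times. This is awkward for a distributional learner, which works by cutting sentences into constituents and contexts. Once a context may copy its argument, a sentence can be cut in exponentially many ways.

Clark and Yoshinaka (2014) deal with this by fixing four parameters: the dimension $p$, the rank $q$, the number $r$ of copies that a rule or context may make, and the number $s$ of contexts describing a nonterminal. Their Theorem 3 says that the resulting class $\mathbb G(p,q,r,s)$ is identified in the limit. The update time is a polynomial of degree linear in $pqrs$. They explain why copying defeats the natural *primal* learner, which describes nonterminals by tuples of strings, and they ask whether conjunction can be added.

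In this paper we dispense with $r$, and treat both of these further problems without it. We extract patterns by interpolating them from a bounded number of examples. An interpolated pattern can differ from the true one, and we use word equations to control where the two agree.

Section 2 contains the tools and Sect. 3 the idea. Section 4 presents the targets and the learners, and ends with the main result, Theorem 1. Earlier work is discussed in Sect. 5.

## 2 Preliminaries

Fix a nonempty finite alphabet $\Sigma$. The empty word is $\lambda$, and $\mathcal S_d=(\Sigma^*)^d$. The *length vector* of $\mathbf v\in\mathcal S_d$ is $(|v_1|,\dots,|v_d|)$, and $\|\mathbf v\|$ is the sum of its entries. For a finite language $D$ we put $\|D\|=\sum_{w\in D}(|w|+1)$. The set $\mathrm{Sub}(D)$ consists of $\lambda$ and the substrings of words of $D$.

A *pattern* is a string $\alpha$ over $\Sigma\cup\{x_1,\dots,x_d\}$. Its value $\alpha[\mathbf v]$ is obtained by replacing each $x_i$ with $v_i$. We extend this notation to tuples and sets. A *$d$-context* is a pattern in which each of the $d$ variables occurs at least once.

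Given a language $L$, whose members we call *sentences*, a context $\gamma$ *accepts* $\mathbf v$ if $\gamma[\mathbf v]\in L$. We write $C^\dagger$ for the set of tuples accepted by all contexts in $C$, and $K^\ddagger$ for the set of contexts accepting all tuples in $K$. Put $\langle K\rangle=K^{\ddagger\dagger}$. Then $K\subseteq\langle K\rangle$, and $K\subseteq C^\dagger$ implies $\langle K\rangle\subseteq C^\dagger$.

### 2.1 Grammars

A *conjunctive PMCFG* $G$ has finitely many nonterminals, each with a positive dimension, a start symbol $S$ of dimension 1, and finitely many rules

$$A_0(\boldsymbol\pi)\mathrel{:-}A_1(\mathbf y_1),\dots,A_k(\mathbf y_k).\tag{1}$$

Here $\boldsymbol\pi$ is a tuple of patterns, each $\mathbf y_i$ is a tuple of variables, and the same variables $x_1,\dots,x_d$ occur on the two sides. If each $A_i$ with $i\ge1$ derives $\mathbf y_i[\mathbf v]$, then $A_0$ derives $\boldsymbol\pi[\mathbf v]$. The set derived by $A$ is $\mathcal L(G,A)$, and $\mathcal L(G)=\mathcal L(G,S)$. The *rank* is the largest $k$. We assume that every nonterminal of a target grammar is used in deriving some sentence.

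The grammar is a *PMCFG* (Seki et al. 1991) if in each rule $\mathbf y_1,\dots,\mathbf y_k$ list $x_1,\dots,x_d$ in order, without repetition. In neither case is the number of occurrences of a variable in $\boldsymbol\pi$ bounded.

Every component in a derivation of $w$ is a substring of $w$. So if the number of variables per rule is bounded, a fixed-point computation over tuples of substrings decides $w\in\mathcal L(G)$ in time polynomial in $|w|$ and the size of $G$.

A *model* of $G$ is a family of sets $I_A\subseteq\mathcal S_{\dim A}$ that is closed under the rules and has $I_S\subseteq\mathcal L(G)$. It necessarily has $\mathcal L(G,A)\subseteq I_A$. Models are the sound pre-fixed points of Kanazawa and Yoshinaka (2017).

Take a node $A(\mathbf v)$ in a PMCFG derivation of a sentence, replace $\mathbf v$ by variables, and recompute the labels above it. The root becomes the *outer context* of the node. In any model, this context accepts all of $I_A$.

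**Lemma 1** *For a PMCFG rule (1) and sets $R_i\subseteq\mathcal S_{\dim A_i}$,*
$$\boldsymbol\pi[\langle R_1\rangle\times\dots\times\langle R_k\rangle]\subseteq\langle\boldsymbol\pi[R_1\times\dots\times R_k]\rangle .$$

*Proof* Let $\gamma$ accept $\boldsymbol\pi[R_1\times\dots\times R_k]$. Fixing all arguments of $\gamma[\boldsymbol\pi]$ except the $i$th gives a context. If this context accepts $R_i$, it accepts $\langle R_i\rangle$. So we may replace $R_i$ by $\langle R_i\rangle$ for $i=1,\dots,k$ in turn. □

### 2.2 Word equations

An *equation* $\alpha=\beta$ between patterns has length $\max(|\alpha|,|\beta|)$, and holds at $\mathbf v$ if $\alpha[\mathbf v]=\beta[\mathbf v]$. Let $Z(V)$ be the set of tuples satisfying every equation that holds throughout $V$. Define $Z_m(V)$ likewise, using only equations of length at most $m$. In particular $Z_0(V)=\mathcal S_d$.

We use the polynomial method of Saarela (2015). Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$, and encode $w=a_1\cdots a_h$ by $\bar w(t)=\sum_j a_jt^{h-j}$. Both $\bar w$ and the integer $\nu(w)=\bar w(|\Sigma|+1)$ determine $w$.

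For a pattern $\alpha=y_1\cdots y_h$, obtain a monomial $\mu_j$ from $y_{j+1}\cdots y_h$ by replacing letters with $t_0$ and each $x_i$ with $t_i$. Define the row

$$\rho(\alpha)=\Bigl(\sum_{y_j\in\Sigma}y_j\mu_j,\ \sum_{y_j=x_1}\mu_j,\ \dots,\ \sum_{y_j=x_d}\mu_j\Bigr).$$

Let $\rho_{\mathbf v}(\alpha)$ result from setting $t_0=t$ and $t_i=t^{|v_i|}$. Then

$$\overline{\alpha[\mathbf v]}=\rho_{\mathbf v}(\alpha)\cdot(1,\bar v_1,\dots,\bar v_d).\tag{2}$$

Write $\mathbf u\equiv_m\mathbf v$ if the two tuples satisfy the same relations $c_0+\sum_i c_i|v_i|=0$, where $c_0,\dots,c_d$ are integers of absolute value at most $m$.

**Lemma 2** *The relation $\equiv_m$ has at most $(2m+1)^{d(d+1)}$ classes on $\mathcal S_d$. If $V$ lies in one class and $m\ge(d+1)n$, then $V\subseteq Z_n(T)$ for some $T\subseteq V$ with $|T|\le d+1$.*

*Proof* The relations satisfied by a tuple span a space of dimension at most $d$, and they include every admissible coefficient vector in that space. So $d$ of them determine the class, which gives the bound.

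To an equation $\alpha=\beta$ of length at most $n$ assign the row $\rho(\alpha)-\rho(\beta)$. A minor of a matrix of such rows has degree at most $(d+1)n$. Two of its monomials become equal at $\mathbf v$ exactly when the difference of their exponent vectors is a relation satisfied by $\mathbf v$. Hence the same minors vanish at all $\mathbf v\in V$. Each set of these equations therefore has the same rank over $\mathbb Q(t)$ at all $\mathbf v\in V$.

Start with $T=\varnothing$. While some equation of length at most $n$ holds on $T$ and fails at some $\mathbf v\in V$, add $\mathbf v$ to $T$. By (2), the rows at $\mathbf v$ of the equations that still hold are orthogonal to $(1,\bar v_1,\dots,\bar v_d)$, and the row of the failed equation is not. So the rank of the equations holding on $T$ drops. This can happen at most $d+1$ times. □

Call a nonempty set $V$ *uniform* if its members have a common length vector. In that case $\mathrm{Aff}(V)$ denotes the set of tuples with this length vector whose componentwise $\nu$-image lies in the rational affine hull of $\nu(V)$. It equals $\mathrm{Aff}(T)$ for some $T\subseteq V$ with $|T|\le d+1$. By (2), $\nu(\alpha[\mathbf v])$ is an affine function of $\nu(\mathbf v)$ when the length vector is fixed. Hence $\mathrm{Aff}(V)\subseteq Z(V)$.

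Call a nonempty set $V$ *irreducible* if, whenever finitely many equations each fail somewhere on $V$, they all fail at one point of $V$. There is then, for every $m$, a point $\mathbf v\in V$ with $Z_m(\{\mathbf v\})=Z_m(V)$.

We need the theorem of Albert and Lawrence (1985) and Guba (1986): every system of word equations in finitely many variables is equivalent to a finite subsystem. Constants are covered by treating them as further variables. The theorem implies that $Z(V)=Z_m(V)$ for all large $m$, and that solution sets admit no infinite strictly descending chain. The next lemma is the usual decomposition into irreducible components.

**Lemma 3**

1. *Products of irreducible sets, and their images under tuples of patterns, are irreducible.*
2. *Every $I\subseteq\mathcal S_d$ is a finite union of irreducible sets $V$ with $V=I\cap Z(V)$. Every irreducible subset of $I$ lies in one of these.*

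*Proof* (1) Suppose equations $e_j$ fail at points $(\mathbf v_j,\mathbf w_j)\in V\times W$. Substitute $\mathbf w_j$ into $e_j$ and use the irreducibility of $V$. This gives one $\mathbf v$ such that each $e_j$ fails at $(\mathbf v,\mathbf w_j)$. Now substitute $\mathbf v$ and use the irreducibility of $W$. For images, substitute the patterns into the equations.

(2) Suppose $I\cap Z$ has no such decomposition for some solution set $Z$, and take $Z$ minimal. Then $I\cap Z$ is neither empty nor irreducible. So there are finitely many equations, each failing somewhere on $I\cap Z$, such that every point of $I\cap Z$ satisfies one of them. Each cuts out a smaller solution set from $Z$. Combining their decompositions gives a contradiction. Now take $Z=\mathcal S_d$.

If an irreducible $U\subseteq I$ lay in none of the sets $V$, then each $V$ would satisfy an equation failing somewhere on $U$. A point of $U$ failing all these equations would lie outside $I$. □

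**Lemma 4** *For fixed $d$, one can decide $\mathbf u\in Z_m(\{\mathbf v\})$ in time polynomial in $m+\|\mathbf u\|+\|\mathbf v\|$.*

*Proof* Grow a pair of patterns $(\alpha,\beta)$ from $(\lambda,\lambda)$, always appending a symbol to a side whose value at $\mathbf v$ is no longer than that of the other side. Keep $|\alpha|,|\beta|\le m$, and keep one value a prefix of the other. The surplus of the longer value is then always a suffix of a letter or of a component of $\mathbf v$.

The possible steps depend only on $|\alpha|$, $|\beta|$, the surplus and the side that has it. These states form an acyclic graph of polynomial size. The paths ending with empty surplus spell exactly the equations of length at most $m$ that hold at $\mathbf v$.

Each step acts linearly on the vector $(1,\nu(\alpha[\mathbf u]),\nu(\beta[\mathbf u]))$. As in Karr (1976), process the states in order, keeping at each state at most three reachable vectors that span all the vectors reachable there. Their entries have polynomially many digits. Accept if the last two coordinates agree in every vector kept at a state with empty surplus. □

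## 3 Intuition

The sentence $aaaa$ arises from the constituent $a$ through fifteen contexts. If we also know that the context sends $b$ to $babb$, it must be $x_1ax_1x_1$. So a few input–output pairs can name a pattern that makes many copies, and the data contain only polynomially many tables of bounded size.

A table may leave real ambiguity. If its inputs commute, it cannot distinguish $x_1x_2$ from $x_2x_1$. A fitted pattern is reliable on tuples that satisfy the equations of the table, but may be wrong elsewhere.

Our first learner therefore splits each nonterminal into *pieces* on which a small table suffices. We choose pieces that the rules map into one another, so that an ordinary PMCFG can keep track of them. Our second learner splits nonterminals into the classes of Lemma 2. The rules need not respect these classes, but a conjunctive grammar can test for them.

## 4 Learning target and algorithm

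From now on $p,q,s\ge1$ are fixed, the target $G$ has dimension at most $p$ and rank at most $q$, and $L=\mathcal L(G)$.

**Definition 1** A PMCFG has the *$s$-finite distribution property* ($s$-FDP) if it has a model in which each nonterminal $A$ is of one of two types:

- *context type*: $I_A=C_A^\dagger$ with $1\le|C_A|\le s$;
- *kernel type*: $I_A=\langle K_A\rangle$ with $1\le|K_A|\le s$.

**Definition 2** A conjunctive PMCFG has the *$s$-Boolean context property* ($s$-BCP) if it has a model in which each $I_A$ is a Boolean combination of $s$ sets of the form $\{\gamma\}^\dagger$, and is contained in their union.

In $\mathbb G(p,q,r,s)$ one requires $\mathcal L(G,A)=C_A^\dagger$ with $1\le|C_A|\le s$, and each variable may occur at most $r$ times in a rule head or a context of $C_A$. Thus both definitions cover $\bigcup_r\mathbb G(p,q,r,s)$. The finite kernel property of Clark and Yoshinaka (2014, Sect. 6.2) requires $K_A^\ddagger=\mathcal L(G,A)^\ddagger$. By Lemma 1 it too implies the $s$-FDP.

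### 4.1 Examples

Let $\mathbb L(p,q,r,s)$ be the class of languages generated by $\mathbb G(p,q,r,s)$. The first example shows that a bound on copying cannot be made up for by more dimensions or more contexts.

**Proposition 1** *The language $\{a^{m^j}\mid j\ge0\}$ has a grammar of dimension and rank 1 with the 1-FDP. If $m>qr^2$, it is not in $\mathbb L(p,q,r,s)$ for any $p$ and $s$.*

*Proof* For the first claim use $S(a)\mathrel{:-}$ and $S(x_1^m)\mathrel{:-}S(x_1)$, with $C_S=\{x_1\}$.

Suppose a grammar in $\mathbb G(p,q,r,s)$ generates the language, and let $b$ bound the number of letters in each rule and characterising context. Every derived tuple $\mathbf u$ satisfies $\|\mathbf u\|\le m^j\le r\|\mathbf u\|+b$ for some $j$. In a derivation of a sentence longer than $m^i$, take a lowest node with $\|\mathbf u\|>m^i$. Then $\|\mathbf u\|\le qrm^i+b$, so
$$m^{i+1}\le qr^2m^i+(r+1)b .$$
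This is false for large $i$. □

**Proposition 2** *Some language has a grammar of dimension 3 and rank 1 with the 2-FDP, and belongs to no class $\mathbb L(p,q,r,s)$.*[^1]

[^1]: Clark and Yoshinaka offer $\{a^ib^j\mid i,j>0,\ i\ne j\}$ as a language outside all their classes, but it lies in $\mathbb L(1,1,1,1)$. Use $S\to aSb\mid aaAb\mid aBbb$, where $A$ and $B$ generate $a^*$ and $b^*$ and are characterised by $ax_1ab$ and $abx_1b$.

*Proof* Let $\mathbf b=(b_1,b_2,b_3)$ and $\mathbf b'=(b'_1,b'_2,b'_3)$ consist of six distinct letters other than $a$. Let $A$ derive $(a,\lambda,a)$, $\mathbf b$ and $\mathbf b'$ directly. Add three rules with body $A(x_1,x_2,x_3)$ and heads
$$S(x_1x_2x_3),\qquad A(x_1x_1,\,x_2x_3,\,x_3),\qquad A(x_1x_1x_3,\,x_2x_3,\,x_3).$$
Let $\Gamma$ be the set of contexts obtained from $x_1x_2x_3$ by substituting the last two heads any number of times. Then $L=\Gamma[\{(a,\lambda,a),\mathbf b,\mathbf b'\}]$.

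No sentence mixes letters from different initial tuples. So a context accepting both $\mathbf b$ and $\mathbf b'$ has no letters, and $\{\mathbf b,\mathbf b'\}^\ddagger=\Gamma$. Since $x_2$ occurs exactly once in each member of $\Gamma$, we likewise get $\{b_1b_2b_3,\,b'_1b'_2b'_3\}^\ddagger=\{x_1\}$. The model $I_A=\Gamma^\dagger$, $I_S=L$ therefore witnesses the 2-FDP.

After $i$ recursive steps, $(a,\lambda,a)$ becomes any $(a^y,a^i,a)$ with $2^i\le y<2^{i+1}$. So for $z\ge1$ we have $a^z\in L$ exactly when $z\notin R=\{2^i+i\mid i\ge0\}$. We need two facts about $R$.

(i) *Every residue class modulo any $M\ge1$ meets $R$ infinitely often.* Use induction on $M$, the case $M=1$ being trivial. For $M>1$, the sequence $2^i\bmod M$ has an eventual period $t<M$. By induction, choose a large $i$ for which $2^i+i$ has the desired residue modulo $\gcd(t,M)$. Replacing $i$ by $i+jt$ adds $jt$ modulo $M$, so a suitable $j$ gives the desired residue modulo $M$.

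(ii) *If $\mu,\mu'\ge1$ and both $\mu z+e$ and $\mu'z+e'$ lie in $R$ for infinitely many $z$, then $\mu=\mu'$ and $e=e'$.* Write the two numbers as $2^i+i$ and $2^j+j$. Then $2^{j-i}$ tends to $\mu'/\mu$, so eventually $j-i$ is a constant $h$, and $\mu'=2^h\mu$. Hence $e'-2^he=(1-2^h)i+h$ for infinitely many $i$. This forces $h=0$ and $e=e'$.

Now suppose some PMCFG for $L$ has a model with every nonterminal of context type. Let $b$ bound the total length of each rule head and of each of the describing contexts. In a derivation of $a^N$, take a lowest node $B(\mathbf v)$ containing a letter. Then $\|\mathbf v\|\le b$. Its outer context $\gamma$ and all members of $C_B$ accept $\mathbf v$, so they contain no letter other than $a$.

Fix a coordinate, and let $\mathbf u_z$ have $a^z$ there and $\lambda$ elsewhere. Write $\gamma[\mathbf u_z]=a^{\mu z+e}$. By (i), $\gamma$ rejects infinitely many $\mathbf u_z$. These lie outside $I_B$, so one member of $C_B$ rejects infinitely many of them. By (ii), $\mu,e\le b$. This holds for every coordinate, so $N\le b+b^2$. But $N$ can be arbitrarily large. □

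### 4.2 Learning model

The learner receives an enumeration of $L$ and may ask membership queries. After each example it outputs a grammar, in time polynomial in the total size of the examples so far. It *identifies* $G$ if, on every enumeration, its output is eventually one fixed grammar for $L$.

As Clark and Yoshinaka point out, this much can be achieved by postponing an exhaustive search until enough data have arrived to pay for it. We therefore also bound the data.

In Definition 1, fix for each $A$ a context $\gamma_A$ accepting $I_A$. For context type take a member of $C_A$. For kernel type take a shortest one; an outer context shows that one exists. Let $n$ bound the numbers of nonterminals and rules of $G$, and the lengths of its rule patterns, describing contexts, kernel components and contexts $\gamma_A$. All polynomials below depend only on $\Sigma,p,q,s$. We say that $T$ *controls* $V$ if $T\subseteq V\subseteq Z_n(T)$.

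A *construction* takes finite sets $E\subseteq D\subseteq L$. The set $E$ supplies finitely many candidate rules. Each candidate is either *correct* or has a *witness* to its incorrectness. The set $D$ supplies tests, and the hypothesis $\mathcal G(E,D)$ consists of the candidates that pass them. Both our constructions will satisfy the following.

- **(H1)** $\mathcal G(E,D)$ generates all of $E$, and can be computed with membership queries in time polynomial in $\|D\|$.
- **(H2)** Correct rules are never rejected, and they generate only sentences. A rejected rule stays rejected when $D$ grows.
- **(H3)** Each incorrect rule is rejected once $D$ includes a certain set of at most $q+s+1$ sentences. Their lengths are polynomial in $\|E\|$ and the size of a smallest witness.
- **(H4)** For each $\ell\ge1$ there is $E_\ell\subseteq L$, with $\|E_\ell\|$ polynomial in $n+\ell$, such that for every $E\supseteq E_\ell$ the correct rules generate all sentences of length at most $\ell$.
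- **(H5)** There is a finite $E_*\subseteq L$ such that for every $E\supseteq E_*$ the correct rules generate $L$.

Condition (H4) bounds total length. So it leaves no room to wait for enough data to enumerate all patterns of length $n$.

### 4.3 Extracting patterns

Put $\kappa=(s^q+1)(pq+1)$, and let $d\le pq$. The *profile* of a pattern is the vector in $\mathbb N^{d+1}$ giving its number of letters and its number of occurrences of each variable.

A *specification* over $D$ consists of a table of at most $\kappa$ pairs $(\mathbf v,w)\in\mathrm{Sub}(D)^d\times\mathrm{Sub}(D)$ and a profile $\tau$ of sum at most $\kappa\|D\|+d$. Its *solutions* are the patterns $\alpha$ of profile $\tau$ with $\alpha[\mathbf v]=w$ for every pair in the table.

Let $\mathrm{Pat}_d(D)$ consist of the lexicographically first solution of each solvable specification. This set grows with $D$. The empty table shows that it contains $\lambda$ and every $x_i$.

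We say that $D$ *exposes* $\alpha$ on $T$ if, for each $\mathbf v\in T$, both $\alpha[\mathbf v]$ and the components of $\mathbf v$ belong to $\mathrm{Sub}(D)$.

**Lemma 5**

1. *$\mathrm{Pat}_d(D)$ is computable in polynomial time. One can also decide in polynomial time whether all solutions of a specification have the same value at a given tuple.*
2. *If $D$ exposes $\alpha$ on $T$ and $1\le|T|\le\kappa$, then some $\alpha'\in\mathrm{Pat}_d(D)$ has the same variables as $\alpha$, is no longer than $\alpha$, and agrees with it on $T$. If moreover $|\alpha|\le n$ and $T$ controls $V$, the two agree on $Z(V)$.*

*Proof* (1) There are polynomially many specifications. For each, form a graph on the vectors $\mathbf j\le\tau$. For a pair $(\mathbf v,w)$, the vertex $\mathbf j$ stands for the position $j_0+\sum_i j_i|v_i|$ in $w$. There is no solution unless $\tau$ stands for the end of $w$ in every pair.

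Draw an edge labelled $y$ from $\mathbf j$ to $\mathbf j$ plus the profile of the symbol $y$ if, for every pair, $y[\mathbf v]$ occurs in $w$ at the position for $\mathbf j$. The solutions are the labels of the paths from $\mathbf 0$ to $\tau$. Delete all vertices on no such path. The first solution can now be read off greedily.

Given a tuple, assign to each vertex the value of one path reaching it. By cancellation, all solutions have the same value exactly when every edge is consistent with this assignment.

(2) For each variable of $\alpha$ that is empty throughout $T$, delete all its occurrences but one. Apart from at most $d$ symbols, each remaining symbol contributes a letter to some $\alpha[\mathbf v]$ with $\mathbf v\in T$. So the shortened pattern has length at most $\kappa\|D\|+d$. Take its profile and the table $\{(\mathbf v,\alpha[\mathbf v])\mid\mathbf v\in T\}$, and let $\alpha'$ be the first solution. The last claim follows by considering the equation $\alpha=\alpha'$. □

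We call $\alpha'$ a *substitute* for $\alpha$ on $T$. Substitutes for tuples of patterns are taken componentwise.

### 4.4 Construction of hypothesis

In this subsection $G$ is a PMCFG with the $s$-FDP. A *guard* of dimension $d\le p$ is a set of one of two forms:

- $\mathrm{Aff}(T)$, where $T\subseteq\mathrm{Sub}(E)^d$ is uniform and $|T|\le d+1$;
- $Z_m(\{\mathbf v\})$, where $\mathbf v\in\mathrm{Sub}(E)^d$ and $0\le m\le\|E\|$.

The hypothesis has nonterminals $[\![Y,C]\!]$ and $[\![Y,C,K]\!]$. Here $Y$ is a guard, $C$ is a nonempty set of at most $s$ contexts from $\mathrm{Pat}_d(E)$, and $K$ is a nonempty set of at most $s$ tuples from $\mathrm{Sub}(E)^d\cap C^\dagger$. With each nonterminal $B$ we associate its guard $Y_B$ and three further sets.

| $B$ | $U_B$ | $R_B$ | $M_B$ |
|---|---|---|---|
| $[\![Y,C]\!]$ | $Y\cap C^\dagger$ | $Y\cap C^\dagger$ | $C^\dagger$ |
| $[\![Y,C,K]\!]$ | $Y\cap C^\dagger$ | $K$ | $\langle K\rangle$ |

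We intend $B$ to derive only members of $Y_B\cap M_B$. In both cases this set is contained in $U_B$ and in $\langle R_B\rangle$. The start symbol is $[\![\mathcal S_1,\{x_1\}]\!]$. Guards are merely parts of names, so the hypothesis is an ordinary PMCFG.

The candidates are all PMCFG rules $B_0(\boldsymbol\pi)\mathrel{:-}B_1(\mathbf y_1),\dots,B_k(\mathbf y_k)$ with $k\le q$ and with patterns from $\mathrm{Pat}_d(E)$, where $d$ is the number of variables. Such a rule is *correct* if

$$\boldsymbol\pi[U_{B_1}\times\dots\times U_{B_k}]\subseteq Y_{B_0},\tag{3}$$
$$\boldsymbol\pi[R_{B_1}\times\dots\times R_{B_k}]\subseteq M_{B_0}.\tag{4}$$

A witness is an argument tuple violating (3) or (4). If it violates (4) and $M_{B_0}=\langle K\rangle$, the witness also includes a context that accepts $K$ and rejects the value of $\boldsymbol\pi$.

We test (3) and (4) on all arguments with components in $\mathrm{Sub}(D)$. The only condition we cannot check directly is membership in $\langle K\rangle$. For this we try just the *test contexts*: those of the form $\alpha y\beta$, where $\alpha,\beta\in\mathrm{Pat}_{\dim B_0}(D)$ and $y$ is a symbol or $\lambda$. A rule is rejected when a witness is found.

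**Lemma 6** *This construction satisfies (H1) and (H2).*

*Proof* By Lemma 5 there are polynomially many nonterminals, candidates and tests. Membership in a guard is decided by Gaussian elimination or by Lemma 4. For $w\in E$, the rule deriving $w$ directly from the start symbol is a correct candidate. Only genuine witnesses cause rejection, and the set of tests grows with $D$.

We show by induction on derivations with correct rules that $B$ derives only members of $Y_B\cap M_B$. The arguments of the last rule lie in the sets $U_{B_i}$, so (3) puts its value in $Y_{B_0}$. They also lie in the sets $\langle R_{B_i}\rangle$. By Lemma 1 and (4), the value lies in $\langle M_{B_0}\rangle=M_{B_0}$. For the start symbol, $M_B=L$. □

The obstacle to a primal learner is that the context in a witness may make arbitrarily many copies. The next proof exchanges it for a test context.

**Lemma 7** *This construction satisfies (H3).*

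*Proof* Consider the arguments in a witness. One that belongs to a kernel already has its components in $\mathrm{Sub}(E)$. Any other is accepted by a context in the name of its nonterminal, so one sentence of polynomial length contains its components. This takes at most $q$ sentences.

It remains to treat a context $\gamma=y_1\cdots y_h$ that accepts the kernel $K$ of the head and rejects the value $\mathbf u$. Add the at most $s$ sentences of $D_0=\gamma[K]$. They expose each suffix $y_{j+1}\cdots y_h$ on $K$. Let $\beta_j\in\mathrm{Pat}(D_0)$ be a substitute for this suffix, and put
$$\gamma_j=y_1\cdots y_j\,\beta_j\qquad(0\le j\le h).$$
Every $\gamma_j$ is a context of length at most $h$ that accepts $K$, and $\gamma_h=\gamma$.

If $\gamma_0=\beta_0$ rejects $\mathbf u$, it is the required test context. Otherwise there is a $j$ such that $\gamma_j$ accepts $\mathbf u$ and $\gamma_{j+1}$ rejects it. Add the sentence $\gamma_j[\mathbf u]$. Now $y_1\cdots y_j$ is exposed on $K\cup\{\mathbf u\}$, and so has a substitute $\alpha$ there. The test context $\alpha y_{j+1}\beta_{j+1}$ agrees with $\gamma_{j+1}$ on $K\cup\{\mathbf u\}$. It therefore accepts $K$ and rejects $\mathbf u$. □

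**Lemma 8** *This construction satisfies (H4) and (H5).*

*Proof* We use two ways of dividing the model into *pieces* $V\subseteq I_A$, each with a *hull* $Y$.

- For (H4), the pieces are the nonempty sets of all members of $I_A$ with a given length vector whose entries are at most $\ell$. The hull is $\mathrm{Aff}(V)$.
- For (H5), the pieces are the irreducible sets of Lemma 3(2). The hull is $Z(V)$.

In both cases $V=I_A\cap Y$ and $Y\subseteq Z(V)$. Every uniform or irreducible subset of $\mathcal S_d$ is controlled by a nonempty set of at most $d+1$ points, by Lemma 2 or by the definition of irreducibility.

A *match* consists of a rule (1) of $G$ and pieces $V_i$ of $I_{A_i}$, with hulls $Y_i$, such that $\boldsymbol\pi[V_1\times\dots\times V_k]\subseteq V_0$. For (H5), every choice of $V_1,\dots,V_k$ extends to a match, by Lemma 3. For (H4) the image is uniform, so the choice extends whenever its components have length at most $\ell$.

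Given a match, put $R_i=V_i$ if $A_i$ has context type and $R_i=K_{A_i}$ otherwise. All products below range over $1\le i\le k$. We make three observations.

(a) An equation true on $\prod V_i$ is true on $\prod Y_i$. To see this, enlarge one factor at a time, treating the other arguments as constants.

(b) We have $\boldsymbol\pi[\prod Y_i]\subseteq Y_0$. For (H5), substitute $\boldsymbol\pi$ into the equations of $V_0$ and apply (a). For (H4), enlarge one factor at a time, using the fact that $\boldsymbol\pi$ acts affinely on $\nu$-images.

(c) Each of $\prod R_i$ and $\boldsymbol\pi[\prod R_i]$ is a union of at most $s^q$ uniform or irreducible sets, one for each choice of kernel elements. Hence the sets
$$W=\textstyle\prod V_i\cup\prod R_i\qquad\text{and}\qquad W'=V_0\cup\boldsymbol\pi[\prod R_i]$$
are controlled by nonempty sets $T$ and $T'$ of size at most $\kappa$. Both $\boldsymbol\pi[W]$ and $W'$ lie in $I_{A_0}$.

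*The sample.* For each piece $V$ of $I_A$ we include:

- $\gamma_A[T_Y]$, where $T_Y\subseteq V$ names the hull: an affine basis for (H4), or a single point with $Z_m(T_Y)=Z(V)$ for (H5);
- $C_A[T_V]$, where $T_V$ controls $V$ and $|T_V|\le p+1$, if $A$ has context type;
- $\gamma_A[K_A]$, if $A$ has kernel type.

For each match we include $\gamma_{A_0}[\boldsymbol\pi[T]]$, and also $C_{A_0}[T']$ if $A_0$ has context type.

For (H4) there are at most $n(\ell+1)^p$ pieces and $n(\ell+1)^{pq}$ matches, and all these sentences have length polynomial in $n+\ell$. For (H5) we add further sentences until $\|E_*\|$ is at least each of the finitely many $m$ used. If $L$ is finite we simply take $E_*=L$. Let $E$ include the sample, so that every hull is a guard.

*The nonterminals.* For a piece $V$ of context type, let $C$ consist of substitutes on $T_V$ for the members of $C_A$, and put $B_V=[\![Y,C]\!]$. The substitutes agree with the originals on $Y$, so $Y\cap C^\dagger=V$. For kernel type, put $B_V=[\![Y,\{\gamma'\},K_A]\!]$, where $\gamma'$ is a substitute for $\gamma_A$ on $K_A$. In a match we thus have $R_{B_{V_i}}=R_i$.

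*The rules.* For a match, let $\boldsymbol\pi'$ be a substitute for $\boldsymbol\pi$ on $T$. It agrees with $\boldsymbol\pi$ on $\prod R_i$, and by (a) also on $\prod Y_i$. Consider the candidate
$$B(\boldsymbol\pi')\mathrel{:-}B_{V_1}(\mathbf y_1),\dots,B_{V_k}(\mathbf y_k).$$
By (b), it satisfies (3) for any $B$ with guard $Y_0$.

If $A_0$ has kernel type, take $B=B_{V_0}$. Then (4) holds because $M_B=I_{A_0}$.

Otherwise take $B=[\![Y_0,C']\!]$, where $C'$ consists of substitutes on $T'$ for the members of $C_{A_0}$. These agree with the originals on $\boldsymbol\pi[\prod R_i]$, which gives (4). They also agree on $Y_0$, so $Y_0\cap C'^\dagger=V_0$. Hence the candidate $B_{V_0}(\mathbf x)\mathrel{:-}B(\mathbf x)$ is correct as well.

Now use induction on derivations in $G$. Every $\mathbf u\in\mathcal L(G,A)$ lies in a piece $V$ of $I_A$ such that $B_V$ derives $\mathbf u$ by correct rules. For (H4) we claim this only when the components of $\mathbf u$ have length at most $\ell$, in which case so do all components below it. Finally, the identity rule with the start symbol as head and $B_V$ as body is correct for each piece $V$ of $I_S$, since $R_{B_V}\subseteq I_S=L$. □

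**Lemma 9** *If every nonterminal has kernel type, $|E_*|$ can be taken polynomial in $n$.*

*Proof* Include the sentences $\gamma_A[K_A]$, and represent $A$ by $[\![\mathcal S_{\dim A},\{\gamma'\},K_A]\!]$ with $\gamma'$ as above. Consider a rule with $d$ variables and a class $\Phi$ of $\equiv_{(d+1)n}$. By Lemma 2, at most $d+1$ points control $\Phi\cap\prod I_{A_i}$. Let $T$ consist of these points and $\prod K_{A_i}$, and include $\gamma_{A_0}[\boldsymbol\pi[T]]$.

A substitute for $\boldsymbol\pi$ on $T$ gives a correct rule, since the guards are trivial and it agrees with $\boldsymbol\pi$ on the kernels. It simulates every application of the original rule to arguments in $\Phi$. There are polynomially many classes. □

### 4.5 Conjunction and negation

Now let $G$ be a conjunctive PMCFG with the $s$-BCP. Negation creates a new difficulty. We must know exactly which tuples a context rejects, although positive data show it only at tuples that it accepts. For this purpose we keep all the solutions of a specification.

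A *partial context* is a solvable specification over $E$ whose profile gives every variable an occurrence. It *accepts* $\mathbf u$ if all its solutions have the same value at $\mathbf u$ and that value is in $L$. By Lemma 5 this is decidable in polynomial time with one query. A *region* is the $\equiv_m$-class of a tuple in $\mathrm{Sub}(E)^d$, where $d\le pq$ and $0\le m\le\|E\|$.

**Lemma 10** *For each region of dimension $d\ge1$, one can construct in polynomial time a conjunctive PMCFG with a nonterminal that derives exactly this region. Each rule has at most $d$ variables.*

*Proof* For integers $|c_1|,\dots,|c_d|\le m$ and $|e|\le m+1$, take a nonterminal $Q_{\mathbf c,e}$. Use the following rules, for all $i$ and all $a\in\Sigma$, whenever the indices are in range:
$$Q_{\mathbf c,0}(\lambda,\dots,\lambda)\mathrel{:-};\qquad Q_{\mathbf c,e}(\mathbf x)\mathrel{:-}Q_{\mathbf c,e-1}(\mathbf x);$$
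$$Q_{\mathbf c,e}(x_1,\dots,ax_i,\dots,x_d)\mathrel{:-}Q_{\mathbf c,e+c_i}(\mathbf x).$$
Every $\mathbf u$ derived by $Q_{\mathbf c,e}$ satisfies $e+\sum c_i|u_i|\ge0$.

The converse follows by induction on $\|\mathbf u\|$. If some nonempty $u_i$ has $e<0<c_i$ or $c_i\le0\le e$, remove its first letter by the third rule. Otherwise $e\ge0$, and every nonempty $u_i$ has $c_i>0$. Lower $e$ to 0 by the second rule, and then apply the first or third.

The condition $e+\sum c_i|u_i|=0$ is a conjunction of two such inequalities, and its negation is a disjunction of two. A region is a conjunction of $(2m+1)^{d+1}$ conditions of these two kinds. □

The hypothesis contains these auxiliary rules, which count as correct. It has a start symbol, whose *meaning* is $L$. It also has a nonterminal $[\![\Phi,f_1,\dots,f_s,g]\!]$ for each region $\Phi$ of dimension between 1 and $p$, partial contexts $f_j$ of that dimension, and Boolean function $g$ with $g(0,\dots,0)=0$. Its meaning is the set of $\mathbf u\in\Phi$ for which $g$ is true of the $s$ answers to "does $f_j$ accept $\mathbf u$?".

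The other candidates have the form
$$B_0(\boldsymbol\pi)\mathrel{:-}B_1(\mathbf y_1),\dots,B_k(\mathbf y_k),\ \Psi(x_1,\dots,x_d).\tag{5}$$
Here $k\le q$, the $B_i$ are not auxiliary, the patterns are in $\mathrm{Pat}_d(E)$, and $\Psi$ is the nonterminal of a region. Each variable occurs in $\boldsymbol\pi$ and in some $\mathbf y_i$. We omit $\Psi$ if $d=0$.

A witness against (5) is a tuple $\mathbf v\in\Psi$ such that each $\mathbf y_i[\mathbf v]$ is in the meaning of $B_i$, while $\boldsymbol\pi[\mathbf v]$ is not in the meaning of $B_0$. The rule is correct if it has no witness. It is rejected if it has one in $\mathrm{Sub}(D)^d$.

**Lemma 11** *This construction satisfies (H1)–(H5), with $|E_*|$ polynomial in $n$.*

*Proof* There are polynomially many candidates and tests, each computable in polynomial time. Each $w\in E$ has its own correct rule for the start symbol. By induction, correct rules derive from each nonterminal only tuples in its meaning. This gives (H1) and (H2).

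For a witness $\mathbf v$, each $\mathbf y_i[\mathbf v]$ is a sentence or is accepted by a partial context. So at most $q$ sentences of polynomial length contain all components of $\mathbf v$. This gives (H3).

For (H5), put $m=(pq+1)n$ and $m'=m(pn+1)$. If $L$ has fewer than $m'$ sentences, take them all. Otherwise start with any $m'$ sentences, so that $\|E\|\ge m'$, and add the following.

*The nonterminals.* Let $I_A$ be described by the contexts $\gamma_1,\dots,\gamma_s$, and let $\Phi$ be a class of $\equiv_m$ that meets $I_A$. For each $j$, Lemma 2 gives a set $T_j$ of at most $p+1$ points controlling $\{\gamma_j\}^\dagger\cap\Phi$. Include $\gamma_j[T_j]$ in the sample. The empty set controls only itself, so some $T_j$ is nonempty, and $\Phi$ is a region.

Let $f_j$ have the profile of $\gamma_j$ and the table $\{(\mathbf v,\gamma_j[\mathbf v])\mid\mathbf v\in T_j\}$. Since $\gamma_j$ is a solution, it accepts every tuple that $f_j$ accepts. Conversely, all solutions agree with $\gamma_j$ on $\{\gamma_j\}^\dagger\cap\Phi$, by the choice of $T_j$. So $f_j$ and $\gamma_j$ accept exactly the same members of $\Phi$. Some nonterminal $B_{A,\Phi}$ therefore has meaning $I_A\cap\Phi$.

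*The rules.* For a rule (1) of $G$, put
$$W=\{\mathbf v\mid\mathbf y_i[\mathbf v]\in I_{A_i}\text{ for }i=1,\dots,k\},$$
and let $\Psi$ be a class of $\equiv_{m'}$ that meets $W$. A length relation on $\boldsymbol\pi[\mathbf v]$ or $\mathbf y_i[\mathbf v]$ with coefficients bounded by $m$ is a length relation on $\mathbf v$ with coefficients bounded by $m'$. So $\Psi$ determines the $\equiv_m$-classes $\Phi_0$ of $\boldsymbol\pi[\mathbf v]$ and $\Phi_i$ of $\mathbf y_i[\mathbf v]$.

Choose $T$ controlling $W\cap\Psi$, with $|T|\le pq+1$. For each $\mathbf v\in T$, some describing context of $A_0$ accepts $\boldsymbol\pi[\mathbf v]$. Include the resulting sentence. Then $\Psi$ is a region, and $\boldsymbol\pi$ has a substitute agreeing with it on $W\cap\Psi$. With this substitute and $B_i=B_{A_i,\Phi_i}$, rule (5) is correct. It simulates every application of (1) to a tuple in $\Psi$.

By induction, $B_{A,\Phi}$ derives all of $\mathcal L(G,A)\cap\Phi$. The identity rules with the start symbol as head and $B_{S,\Phi}(x_1),\Phi(x_1)$ as body are correct. By Lemma 2 we have used polynomially many sentences.

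For (H4), repeat the argument with the classes replaced by the sets of all tuples with a given length vector whose entries are at most $\ell$. These are classes of $\equiv_\ell$, and Lemma 2 applies to their subsets. Keep only those $\Psi$ for which the components of $\boldsymbol\pi[\mathbf v]$ have length at most $\ell$. Start with $n+\ell$ sentences of length at most $\ell$, or take all such sentences if there are fewer. The sample consists of polynomially many sentences of polynomial length. □

### 4.6 Learning algorithm

We use the update scheme of Clark and Yoshinaka. The learner $\mathcal A(p,q,s)$ runs Algorithm 1 with the construction of Sect. 4.4, and $\mathcal B(p,q,s)$ runs it with that of Sect. 4.5.

**Algorithm 1**

```
Data: an enumeration w1, w2, ... of L; a membership oracle for L
Result: a sequence of grammars
D := ∅; E := ∅
for i = 1, 2, ... do
    D := D ∪ {wi}
    if G(E,D) fails to generate some word of D then E := D
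    output G(E,D)
```

**Theorem 1** *Fix $p,q,s\ge1$, and consider grammars of dimension at most $p$ and rank at most $q$, with no bound on copying in rules or contexts.*

1. *The learner $\mathcal A(p,q,s)$ identifies every such PMCFG with the $s$-FDP. Its hypotheses are PMCFGs of dimension at most $p$ and rank at most $q$.*
2. *The learner $\mathcal B(p,q,s)$ identifies every such conjunctive PMCFG with the $s$-BCP. Its hypotheses are conjunctive PMCFGs with at most $pq$ variables per rule.*

*In particular, each identifies $\bigcup_r\mathbb G(p,q,r,s)$. Both always output a grammar that generates the examples seen, update in polynomial time, and satisfy (H3)–(H5). The degrees of all the polynomials depend only on $p,q,s$. The set $E_*$ has cardinality polynomial in $n$ for $\mathcal B$, and also for $\mathcal A$ when all nonterminals have kernel type.*

*Proof* Conditions (H1)–(H5) and the cardinality bounds are Lemmas 6–9 and 11. Each update is polynomial by (H1) and the parsing bound of Sect. 2.1. Each output generates $D$, since $\mathcal G(D,D)$ does.

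If $E$ changed infinitely often, it would eventually include $E_*$. By (H5) and (H2), every later hypothesis would generate all of $L$, so $E$ would never change again. Hence $E$ is eventually constant.

From then on the finite set of candidates is fixed. By (H2) and (H3), the hypothesis eventually consists of exactly the correct candidates. This final grammar generates only sentences, by (H2). It generates all of them, because each eventually belongs to $D$. □

## 5 Discussion and conclusion

### 5.1 Related work

The closest result is Theorem 3 of Clark and Yoshinaka (2014). From it we take copying contexts, the division of the data into a part that proposes rules and a part that tests them, and the convergence argument. Propositions 1 and 2 show that our extension is proper.

Later published work on nonlinear grammars keeps extraction polynomial by restricting the grammars, or by restricting the contexts and substructures available to the learner (Yoshinaka 2015; Clark et al. 2016; Kanazawa and Yoshinaka 2016). Mixing kernel and context descriptions is due, for context-free grammars, to Yoshinaka (2012). Yoshinaka (2019) learns conjunctive grammars without copying. Kanazawa and Yoshinaka (2021) introduced negative contexts for context-free grammars. Their later descriptions by extended regular expressions (2023) go in another direction, which we do not claim to subsume. Kuriyama (2026) learns multiple context-free languages from positive data alone, under a substitutability condition and without copying.

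Several tools come from elsewhere. The graph in Lemma 5 is a version of the pattern automata of Angluin (1980); see also Kearns and Pitt (1989). The encoding (2), and the use of minors to obtain linear relations between lengths, are due to Saarela (2015), whose argument Lemma 2 adapts. Lemma 3 follows standard algebraic geometry over groups (Baumslag et al. 1999). Mayer et al. (2017) use word equations and test sets to infer tree-to-string functions from given input–output pairs.

### 5.2 Limits of the approach

When context type nonterminals are present, we have no polynomial bound on $|E_*|$ for $\mathcal A$, because we do not bound the number of irreducible pieces. The quantitative guarantee in that case is (H4). The learner $\mathcal B$ gives a polynomial bound for the whole of $\bigcup_r\mathbb G(p,q,r,s)$, but outputs conjunctive grammars. For neither learner do we bound the lengths of the sentences in $E_*$, or the size of a smallest witness.

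Our exponents are large, and for a small known $r$ the earlier algorithm is faster. We have also not combined kernels with negation, since Lemma 6 needs each $M_B$ to be an intersection of sets $\{\gamma\}^\dagger$.

### 5.3 Conclusion

A distributional learner for PMCFGs does not need to list all the contexts in its data. Polynomially many interpolated patterns suffice, both to propose the rules it needs and to refute the incorrect ones. This removes the copying parameter, and allows kernels, Boolean tests and conjunction to be used in the presence of unrestricted copying. It remains open whether our first construction has a sample $E_*$ of polynomial cardinality for every grammar with the $s$-FDP.
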